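# THE APPROXIMABILITY OF BOTTLENECK TRIANGULATION FOR METRIC DISTANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disk-covering methods for phylogenetic inference triangulate a threshold graph of a distance matrix, and aim to keep the longest edge of the triangulation short. We determine, up to logarithmic factors, how well this can be done when the matrix is an arbitrary metric on $n$ taxa. The optimum can be approximated within $3\sqrt{2n}$ in polynomial time. For every fixed $\alpha<1/2$, the ratio $n^\alpha$ is NP-hard to achieve, even for Hamming distances between binary sequences. It can be achieved in time $2^{O(n^{1-2\alpha}\log^3 n)}$ and, under the Exponential Time Hypothesis, not in time $2^{o(n^{1-2\alpha})}$. On two special classes of matrices, one parameter-free greedy rule does much better. If the matrix is within $\epsilon$ of an additive matrix on distances up to slightly beyond the threshold, the rule exceeds the threshold by less than $4\epsilon$. If the matrix is the path metric of the graph, the rule is a 2-approximation.

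## 1. Introduction

The Disk-Covering Method (DCM) of Huson, Nettles and Warnow [12] divides a set of taxa into small overlapping subproblems. It joins two taxa when their estimated distance is at most a threshold $w$, and adds edges until the graph is chordal. It then builds a tree on each maximal clique and merges the trees. Since long distances are estimated poorly, the added edges should be short. Minimizing the longest one is NP-hard, by the hardness of the chordal sandwich problem [3, 10, 18], and heuristics are used instead.

Daskalakis, Hill, Jaffe, Mihaescu, Mossel and Rao [5] point out that the resulting cliques may come with no guarantee of accuracy. Their forest algorithm avoids the triangulation step by using an edge-sharing graph, which is chordal by construction. This leaves a question about the step itself. If a threshold graph has a triangulation with short edges, can a comparable one be found?

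The case studied most is the one in which the matrix is the path metric of an unweighted graph. The optimum is then the *tree-length* of Dourisboure and Gavoille [7]. They approximated it within a factor of 3, up to an additive constant, and proposed a heuristic aimed at a factor of 2. Lokshtanov [14] proved that deciding whether the tree-length is at most 2 is NP-complete, which excludes ratios below $3/2$. See [4, 8] for related algorithms and parameters. These algorithms use the fact that taxa which are close in the matrix are joined by a short path in the graph, and a threshold graph need not have this property. For general metrics we know of no earlier sublinear approximation ratio and no earlier superconstant hardness.

We show that the best polynomial-time ratio for general metrics is $n^{1/2\pm o(1)}$ unless P = NP. Under the Exponential Time Hypothesis (ETH), we also determine the cost of each smaller power of $n$, up to logarithmic factors in the exponent. The hard matrices are far from additive, so the lower bound concerns arbitrary input and not data generated on a tree. For nearly additive data we show that a greedy triangulation keeps every clique within the range of reliable distances, with no knowledge of that range. The same rule approximates tree-length within a factor of 2.

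Our main algorithm maps the taxa to a triangle-free graph with fibers of small diameter, and then passes to the universal cover of that graph. The first step adapts Papasoglu's minimal-separator proof [16] of Guth's bound on Uryson width [11]. For smaller ratios we use Awerbuch's ball growing [2] instead. Lifting to a universal cover is classical. Its role here is that an unknown good triangulation guarantees a lift, which can be computed without that triangulation. The lower bound is a direct reduction from 3-coloring and uses no PCP theorem. Its order argument resembles reductions for common subsequence problems [15].

The next subsection states the problem and the results. Section 2 gives the algorithm, Section 3 the lower bound, and Section 4 the greedy rule.

1.1. **Definitions and notation.** Let $S$ be a set of $n$ taxa. A *distance matrix* $\hat D$ on $S$ is symmetric, vanishes on the diagonal and is positive elsewhere. It is a *metric* if it satisfies the triangle inequality. Input entries are rational. The *threshold graph* $G_w$ joins distinct $x,y$ when $\hat D(x,y)\le w$. A *triangulation* of a graph is a chordal supergraph on the same vertices. Logarithms are to base 2.

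**Definition 1** (Bottleneck Triangulation Problem). *Given a distance matrix $\hat D$ and a graph $G$ on $S$, find a triangulation $H$ of $G$ that minimizes the bottleneck $\max_{xy\in E(H)}\hat D(x,y)$. Write $\beta(G,\hat D)$ for the minimum.*

If $G$ is a threshold graph and is not chordal, then the bottleneck is the length of the longest added edge.

A *tree decomposition* of $G$ is a tree whose nodes carry subsets of $S$, called *bags*. Each edge of $G$ must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. Completing the bags to cliques gives a triangulation. Conversely, the maximal cliques of a chordal graph are the bags of a tree decomposition, its *clique tree*. Hence $\beta$ is the minimum, over tree decompositions, of the largest $\hat D$-diameter of a bag.

We use standard properties of chordal graphs and elimination orders [9], and two standard facts about tree decompositions; see also [17]. Two vertex sets *touch* if they intersect or are joined by an edge.

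- **(T1)** A finite family of pairwise intersecting subtrees of a tree has a common point. Consequently, given connected vertex sets of $G$ that touch pairwise, some bag meets all of them.
- **(T2)** Suppose a path of $G$ starts in a bag $B$ and ends in a bag $B'$. Then it meets every bag on the tree path from $B$ to $B'$, and also the intersection of any two consecutive bags on that path.

**Theorem 1.** *Let $\hat D$ be a metric and $G$ any graph on $S$.*

1. *A triangulation with bottleneck at most $3\sqrt{2n}\,\beta(G,\hat D)$ can be found in polynomial time.*
2. *For any $\rho\ge1$, a triangulation with bottleneck at most $\rho\,\beta(G,\hat D)$ can be found in time $2^{O(n\log^3n/\rho^2)}$ times a polynomial in the input size.*

**Theorem 2.** *Restrict the problem to instances in which $\hat D$ is the Hamming distance on $n$ distinct binary sequences and $G$ is a threshold graph of $\hat D$. Fix $0\le\alpha<1/2$.*

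1. *Approximation within $n^\alpha$ is NP-hard.*
2. *Under ETH, approximation within $n^\alpha$ is impossible in time $2^{o(n^{1-2\alpha})}$.*
3. *Under ETH, approximation within $o(\sqrt{n/\log n})$ is impossible in polynomial time.*

For the last result we use a two-sided form of the distortions in [5], similar to the one in [6].

**Definition 2.** *Let $T$ be an edge-weighted tree with leaf set $S$ and additive matrix $D$. A distance matrix $\hat D$ is an $(\epsilon,M)$ distortion of $D$ if $|\hat D(x,y)-D(x,y)|<\epsilon$ whenever $\min\{\hat D(x,y),D(x,y)\}<M$.*

**Theorem 3.** *There is an algorithm that takes only $G$ and $\hat D$ as input, performs $O(n^3)$ operations, and returns a triangulation $H$ of $G$ with the following properties.*

1. *If $\hat D$ is an $(\epsilon,M)$ distortion of an additive matrix and $G=G_w$, with $0<w\le M-4\epsilon$, then $H$ has bottleneck less than $w+4\epsilon$.*
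2. *If $\hat D$ is the path metric of $G$ for some positive edge lengths, then $H$ has bottleneck at most $2\beta(G,\hat D)$. For unit edge lengths and $n\ge2$, the bound is $2\beta(G,\hat D)-1$.*

Two gaps remain. Theorems 1(1) and 2(3) differ by a factor of order $\sqrt{\log n}$. We also do not determine where between $3/2$ and 2 the best ratio for tree-length lies.

## 2. Our Algorithm

Components can be triangulated separately, so assume that $G$ is connected and $n\ge2$. The optimum $\beta$ is an entry of $\hat D$, and we try all entries. For the correct one, the graph $\Gamma=G_\beta$ satisfies

$$G\subseteq H^*\subseteq\Gamma$$

for some unknown chordal graph $H^*$. Two taxa at graph distance $j$ in $\Gamma$ have $\hat D$-distance at most $j\beta$. It therefore suffices to find a tree decomposition of $G$ whose bags have small diameter in $\Gamma$. In this section, the *diameter* of a set is measured in the whole graph $\Gamma$.

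**Algorithm 1** (Bottleneck Triangulation)

```
for each entry s of the matrix such that G is a subgraph of G_s do
    Γ := G_s
    compute a cell system of Γ (Section 2.1)
    list candidate tree decompositions of G (Algorithm 2)
end for
discard the candidates that are not tree decompositions of G
return the triangulation of least bottleneck among the rest
```

2.1. **Cell systems.** A *cell system* consists of an *exceptional set* $Z\subseteq S$ and a coloring of $S\setminus Z$ in red and blue. Its *cells* are the components of the two subgraphs of $\Gamma$ induced by the colors. Its *nerve* $\mathcal N$ has the cells as vertices, with two cells adjacent when an edge of $\Gamma$ joins them. Adjacent cells have different colors, so $\mathcal N$ has no triangle.

**Lemma 1.** *Let $R=\lfloor\sqrt{2n}\rfloor$. In polynomial time one can find a cell system with $Z=\emptyset$ whose red cells have diameter at most $2R-2$ and whose blue cells have diameter at most $R-1$.*

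*Proof.* Write $B(x,j)$ and $\Sigma(x,j)$ for the ball and the sphere of radius $j$ about $x$ in $\Gamma$. Call $Y\subseteq S$ *admissible* if every component of $\Gamma-Y$ has diameter at most $2R-2$. If $Y$ is admissible and $1\le j\le R$, then so is

$$Y'=\bigl(Y\setminus B(x,j-1)\bigr)\cup\Sigma(x,j).$$

Indeed, a component of $\Gamma-Y'$ either lies in $B(x,j-1)$, or avoids $B(x,j)$ and lies in a component of $\Gamma-Y$.

Start with $Y=S$, and make such replacements as long as one of them decreases $|Y|$. After at most $n$ replacements,

$$|\Sigma(x,j)\setminus Y|\ \ge\ |Y\cap B(x,j-1)|\qquad\text{for all }x\in S,\ 1\le j\le R.\tag{1}$$

Color $Y$ blue and its complement red. Suppose that a blue cell contains $x$ and a vertex at distance at least $R$ from $x$. Then $Y$ meets $\Sigma(x,j)$ for every $0\le j\le R$. By (1), $|\Sigma(x,j)|\ge j+1$ for each such $j$. Summing gives $n\ge(R+1)(R+2)/2>n$, a contradiction. □

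Smaller cells can be obtained at the price of a nonempty exceptional set. Define the *cost* of a cell system as

$$k=|Z|+(\text{number of components of }G-Z).$$

**Lemma 2.** *Let $L=\lceil\log 2n\rceil$, and let $R\ge L$ be an integer. In polynomial time one can find a cell system of cost at most $1+4n(L/R)^2$ whose cells have diameter at most $2R-2$.*

*Proof.* Fix a spanning tree of $G$, and let the weight $\mu(x)$ be the degree of $x$ in it. Then $\mu(x)\ge1$ and $\mu(S)<2n$. Put $\eta=L/R\le1$.

Consider the following procedure on an induced subgraph of $\Gamma$. Choose a vertex, and let $B_j$ be the ball of radius $j$ about it in the remaining graph. Take the least $j$ with $\mu(B_{j+1})\le(1+\eta)\mu(B_j)$. Keep $B_j$, discard $B_{j+1}\setminus B_j$, remove both sets from the graph, and repeat.

Since $(1+\eta)^R\ge2^{\eta R}\ge2n$, we always have $j<R$. The kept balls are pairwise nonadjacent, and the discarded weight is at most $\eta$ times the initial weight.

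Apply the procedure to $\Gamma$ and color the kept balls red. Apply it again to the subgraph induced by the discarded vertices, and color the new kept balls blue. Let $Z$ consist of the vertices discarded twice. Then $|Z|\le\mu(Z)\le2n\eta^2$. Deleting $Z$ from the spanning tree leaves at most $1+\mu(Z)$ components, so the same bound holds for $G-Z$. □

2.2. **Unfolding the nerve.** Let $F$ be a connected subgraph of $\Gamma-Z$ with a base vertex $x_0$. Let $U$ be the tree whose nodes are the non-backtracking walks in $\mathcal N$ that start at the cell of $x_0$. Two walks are adjacent when one extends the other by a step. Let $p(a)$ be the last cell of the walk $a$. The map $p$ takes the closed neighborhood of $a$ in $U$ bijectively onto the closed neighborhood of $p(a)$ in $\mathcal N$.

A *lift* of $F$ is a map $f:V(F)\to V(U)$ such that:

- $f(x_0)$ is the walk of length zero;
- $p(f(x))$ is the cell of $x$, for every $x$;
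- adjacent vertices have equal or adjacent images.

The image of one end of an edge determines the image of the other. So a lift is unique if it exists, and a graph search computes it in polynomial time. The image of a connected vertex set is a subtree of $U$.

Algorithm 2 uses lifts to build a tree decomposition. Each instruction to guess means that all choices are tried, and a choice is abandoned if a required lift does not exist.

**Algorithm 2** (Unfolding)

1. Guess a set of fewer than $k$ edges of $\Gamma-Z$, and add them to $G$ to obtain $G'$. Call the vertex sets of the components of $G'-Z$ *blocks*. For each block $K$, compute a lift $f_K$ of $G'[K]$. Let $\Phi_K$ be its image, rooted arbitrarily.
2. Contract each block of $G'$ to a single vertex. Guess an elimination order of the resulting graph, and let $\bar H$ be the chordal graph obtained by adding the fill edges of that order. Abandon the choice if two blocks are adjacent in $\bar H$. Otherwise compute a clique tree $\mathcal C$ of $\bar H$.
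3. For each maximal clique $q$ of $\bar H$ that contains a block $K$, guess a vertex $v_q\in K$.
4. For each $z\in Z$ and each block $K$, let $\Phi_K(z)$ be the smallest subtree of $\Phi_K$ that contains $f_K(u)$ for every $G$-neighbor $u\in K$ of $z$, and $f_K(v_q)$ for every $q$ containing both $z$ and $K$. This subtree may be empty. Give each node $a$ of $\Phi_K$ the bag
$$f_K^{-1}(a)\ \cup\ f_K^{-1}(\text{parent of }a)\ \cup\ \{z\in Z:a\in\Phi_K(z)\},$$
omitting the middle term at the root.
5. For each block $K$, replace the subtree of $\mathcal C$ formed by the cliques containing $K$ with $\Phi_K$. An edge of $\mathcal C$ that left this subtree at $q$ is reattached at $f_K(v_q)$.

No clique of $\bar H$ contains two blocks, so the subtrees replaced in Step 5 are disjoint. When $Z=\emptyset$ no guess is needed, and the algorithm just lifts $G$.

**Theorem 4.** *Suppose $G\subseteq H^*\subseteq\Gamma$ with $H^*$ chordal, and let a cell system of cost $k$ be given. Algorithm 2 runs in time $n^{O(k)}$. One of its outputs is a tree decomposition of $G$ in which every bag has one of two forms:*

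- *a clique of $\Gamma$ contained in $Z$;*
- *a subset of $A\cup A'\cup Z_A$, where $A,A'$ are equal or adjacent cells and $Z_A$ is the set of vertices of $Z$ with a $\Gamma$-neighbor in $A$.*

*Proof.* The contracted graph has at most $k$ vertices, so $\bar H$ has at most $k$ maximal cliques. There are thus $n^{O(k)}$ choices in all, and each takes polynomial time. We exhibit a successful choice, using Lemmas 3 and 4 below.

In Step 1, choose edges of $H^*$ so that the blocks are the components of $H^*-Z$. Fewer than $k$ edges suffice, because $G-Z$ has at most $k$ components. By Lemma 3, $H^*[K]$ has a lift with the chosen base vertex. This is also a lift of $G'[K]$, so by uniqueness it equals $f_K$. Thus the computed map $f_K$ is a lift of the unknown graph $H^*[K]$.

Contracting the blocks in $H^*$ gives a chordal graph $\bar H^*$ in which no two blocks are adjacent. In Step 2, choose a perfect elimination order of $\bar H^*$. All fill edges then belong to $\bar H^*$, so $\bar H\subseteq\bar H^*$.

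If a maximal clique $q$ of $\bar H$ contains $K$, then $q\cap Z$ is a clique of $H^*$, and each of its vertices has an $H^*$-neighbor in $K$. By Lemma 4(2), we can choose $v_q$ in Step 3 to be adjacent in $H^*$ to all of $q\cap Z$.

Step 5 replaces disjoint subtrees by trees, so it produces a tree. Every edge of $G$ lies in a bag:

- The ends of an edge within $K$ have equal or adjacent images under $f_K$, so they share a bag.
- An edge $zu$ with $z\in Z$ and $u\in K$ lies in the bag at $f_K(u)$.
- An edge within $Z$ lies in some maximal clique $q$. Either $q$ is retained, or the edge lies in the bag at $f_K(v_q)$.

A vertex $u\in K$ occurs exactly at $f_K(u)$ and its children, and these nodes form a subtree. Now let $z\in Z$. The cliques containing $z$ form a subtree of $\mathcal C$. The tree $\Phi_K(z)$ is nonempty exactly when one of these cliques contains $K$. In that case it is connected and contains the reattachment point of every such clique. So the bags containing $z$ still form a subtree after Step 5, and the output is a tree decomposition.

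Finally, the retained bags are cliques of $H^*[Z]$. Consider the bag at a node $a$ of $\Phi_K$, and put $A=p(a)$. Its vertices outside $Z$ lie in $A$ and at most one adjacent cell. Let $z\in Z$ belong to the bag, and let $X$ be the set of $H^*$-neighbors of $z$ in $K$. By Lemma 4(1), $X$ is connected in $H^*$, so $f_K(X)$ is a subtree. This subtree contains all the nodes used to define $\Phi_K(z)$, and therefore contains $a$. Hence $z$ has an $H^*$-neighbor in $A$, and $z\in Z_A$. □

**Lemma 3.** *Every connected chordal subgraph $F$ of $\Gamma-Z$ has a lift, for any base vertex $x_0$.*

*Proof.* Use induction on the number of vertices. A chordal graph with at least two vertices has at least two simplicial vertices, so choose a simplicial vertex $v\ne x_0$. The graph $F-v$ is connected and chordal, and so has a lift $f$.

The neighbors of $v$ form a nonempty clique $X$. Hence $f(X)$ consists of one node or of two adjacent nodes. Since $\mathcal N$ has no triangle, $X\cup\{v\}$ meets at most two cells.

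If the cell of $v$ is $p(a)$ for some $a\in f(X)$, put $f(v)=a$. Otherwise $X$ lies in one cell, so $f(X)$ is a single node. Let $f(v)$ be the neighbor of that node which $p$ maps to the cell of $v$. In both cases we obtain a lift of $F$. □

**Lemma 4.** *Let $K$ be a connected vertex set of a chordal graph.*

1. *If $z\notin K$ has neighbors in $K$, then these neighbors form a connected set.*
2. *If $Q$ is a clique disjoint from $K$, and each vertex of $Q$ has a neighbor in $K$, then some vertex of $K$ is adjacent to all of $Q$.*

*Proof.* For (1), take a shortest path within $K$ between two neighbors of $z$. All of its vertices are adjacent to $z$, since otherwise $z$ and a subpath would form a chordless cycle of length at least 4. For (2), apply (T1) in a clique tree to $K$ and the singletons of $Q$. □

2.3. **Time complexity.** We can now combine the two steps.

*Proof of Theorem 1.* Consider the iteration of Algorithm 1 with $s=\beta$.

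For (1), use Lemma 1. Then $k=1$, so the running time is polynomial. Every bag given by Theorem 4 lies in one cell, or in the union of a red cell and an adjacent blue cell. Its diameter is at most

$$(2R-2)+1+(R-1)<3\sqrt{2n}.$$

For (2), put $R=\lfloor\rho/4\rfloor$. If $R<L$, then $\rho=O(\log n)$. In this case we solve the problem exactly by trying all $n!$ elimination orders, which is within the stated time. If $R\ge L$, use Lemma 2. The bags given by Theorem 4 have diameter at most $2(2R-2)+2\le\rho$. The cost is $k=O(1+n\log^2n/\rho^2)$, and $n^{O(k)}$ is within the stated time. □

## 3. Hard binary sequences

The reduction uses paths that run back and forth along many nearly parallel routes. A triangulation with short edges can fold such a path onto one route and cancel the others in pairs. The route that survives encodes a color.

**Theorem 5.** *Let $J$ be a graph with $m\ge1$ edges and no isolated vertex, and let $g\ge1$ be an integer. In time polynomial in $m$ and $g$, one can construct $n=\Theta(mg^2)$ distinct binary sequences whose Hamming matrix $\hat D$ has the following properties.*

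1. *If $J$ is 3-colorable, then $\beta(G_7,\hat D)\le13$.*
2. *If $J$ is not 3-colorable, then $\beta(G_7,\hat D)\ge g/2$.*

3.1. **Construction.** Each taxon will have a *position* in $\mathbb Z^{V(J)}\times\mathbb Z^3$, with the $\ell_1$ norm. We call the last three coordinates the *color coordinates*. The *tip* of $a\in V(J)$ is the point $(2g\,e_a,0)$. A *walk* is a finite sequence of positions, and $W^{-1}$ is the reverse of $W$. Juxtaposition denotes concatenation at a common endpoint.

Let $y\in\{0,\dots,g\}^3$ have largest coordinate $g$ and smallest coordinate 0. The *route* $R(a,y)$ is the walk from the origin to the tip of $a$ given by

$$t\longmapsto\Bigl(t\,e_a,\ \bigl(\min\{y_i,\,t,\,2g-t\}\bigr)_{i=1}^3\Bigr),\qquad t=0,\dots,2g.$$

Its steps have length at most 3. If $\|y-y'\|_1=1$, then corresponding points of $R(a,y)$ and $R(a,y')$ are within distance 1. For a color $i\in\{1,2,3\}$, write $R_{a,i}=R(a,ge_i)$.

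Let $\Lambda$ be a nonempty set of colors. Form a sequence $y_0,\dots,y_{2h}$ that visits the points $ge_i$, $i\in\Lambda$, in increasing order of $i$. To pass from $ge_i$ to $ge_j$, first raise coordinate $j$ to $g$ and then lower coordinate $i$ to 0, in unit steps. Each $ge_i$ with $i\in\Lambda$ occurs at an even index. Define the *zigzag*

$$W(a,\Lambda)=R(a,y_0)\,R(a,y_1)^{-1}\,R(a,y_2)\cdots R(a,y_{2h}).$$

It runs from the origin to the tip of $a$ and has $O(g^2)$ steps. If $i\notin\Lambda$, then color coordinate $i$ vanishes along it.

Let $[3]=\{1,2,3\}$. We use two kinds of walks.

- For each vertex $a$ of $J$, the *vertex walk* is $W(a,[3])$.
- For each edge $ab$ of $J$, oriented arbitrarily, and each color $i$, fix a color $j\ne i$. The *constraint walk* is $P_1Q^{-1}P_2$, where
$$\begin{aligned}P_1&=W(a,[3]\setminus\{i\})^{-1}\,W(b,[3]),\\ Q&=R_{a,j}^{-1}\,R_{b,j},\\ P_2&=W(a,[3])^{-1}\,W(b,[3]\setminus\{i\}).\end{aligned}$$
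It runs from the tip of $a$ to the tip of $b$.

For each of these walks, create a path of new taxa, one for each term of the walk. Let $\pi(x)$ be the position of the taxon $x$. For each tip, join all path ends located there into a clique. Also join the first taxa of the vertex paths into a clique. Call the resulting graph $G$. It is connected and has $n=\Theta(mg^2)$ vertices.

To define the sequences, create a *tag* for each path edge and one for each of the cliques just described. Every taxon belongs to exactly two tags. Distinct taxa share one tag if they are adjacent in $G$, and none otherwise. Give each tag two sites, set to 1 in its taxa and to 0 in all others. Append a unary encoding of each coordinate of $\pi$. For $x\ne y$, the Hamming distance is then

$$\hat D(x,y)=\|\pi(x)-\pi(y)\|_1+\begin{cases}4,&xy\in E(G),\\ 8,&xy\notin E(G).\end{cases}\tag{2}$$

Adjacent taxa have positions within distance 3, so $G=G_7$.

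3.2. **From a coloring to a triangulation.** Regard a walk as a path whose vertices carry positions. Let $W$ and $W'$ be walks with the same initial and final positions. We say that $W$ *folds onto* $W'$ if there are a tree $\Theta$ and a map $\varphi$ from $W$ to $\Theta$ such that:

- $\Theta$ is obtained from the path $W'$ by attaching trees, and its nodes carry positions that differ by at most 3 along each edge;
- $\varphi$ sends the ends of $W$ to the corresponding ends of $W'$, and sends adjacent vertices to equal or adjacent nodes;
- the position of each vertex is within distance 1 of the position of its image.

This relation is preserved by reversal and concatenation. Moreover, if $W_1$ and $W_2$ fold onto the same walk, then $W_1W_2^{-1}$ and $W_1^{-1}W_2$ each fold onto a walk of length zero. To see this, glue the two trees along their common path. None of these operations increases the distance between a vertex and its image.

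*Proof of Theorem 5(1).* If $\|y-y'\|_1=1$, then $R(a,y)$ and $R(a,y')$ both fold onto $R(a,y)$. Thus any two consecutive factors of a zigzag fold onto a point. For $i\in\Lambda$, the factor $R_{a,i}$ of $W(a,\Lambda)$ has an even number of factors on each side. Cancelling these in pairs shows that

$$W(a,\Lambda)\text{ folds onto }R_{a,i}\quad\text{for every }i\in\Lambda.\tag{3}$$

Let $c$ be a proper 3-coloring of $J$. Join the routes $R_{a,c(a)}$ at the origin to form a subdivided star. By (3), each vertex walk folds onto its arm of the star.

Consider the constraint walk for the edge $ab$ and the color $i$. By (3), both $P_1$ and $P_2$ fold onto $Q$. If $c(a)\ne i$, fold $P_1$ onto the path $R_{a,c(a)}^{-1}R_{b,c(b)}$ of the star, and fold $Q^{-1}P_2$ onto a point. Otherwise $c(b)\ne i$. In that case fold $P_1Q^{-1}$ onto a point, and fold $P_2$ onto the same path of the star.

Gluing all these trees along the star gives a tree $\Theta$ and a map $\varphi:S\to V(\Theta)$. Each clique of path ends is mapped to one node, so all adjacent taxa have equal or adjacent images. Root $\Theta$, and give each node the bag of taxa mapped to it or to its parent. This is a tree decomposition of $G$. Positions within a bag differ by at most $1+3+1=5$, so by (2) its $\hat D$-diameter is at most 13. □

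3.3. **From a triangulation to a coloring.** We read off the color of $a$ from a bag halfway between the origin and the tip of $a$.

*Proof of Theorem 5(2).* Suppose that $G$ has a tree decomposition whose bags have $\hat D$-diameter at most $\lambda<g/2$. By (2), each coordinate of $\pi$ varies by at most $\lambda$ on each bag. We construct a proper 3-coloring of $J$.

Choose a bag $O$ containing the clique at the origin. For each $a$, choose a bag $T_a$ containing the clique at the tip of $a$. Let $B_a$ be the first bag on the tree path from $T_a$ to $O$ that contains a taxon with $a$-coordinate at most $g$.

All taxa of $T_a$ have $a$-coordinate greater than $g$, so $B_a\ne T_a$. By (T2), applied to the vertex path of $a$, the bag $B_a$ shares a taxon with its predecessor. That taxon has $a$-coordinate greater than $g$. Consequently,

$$\text{every taxon of }B_a\text{ has }a\text{-coordinate in }[g-\lambda,\,g+\lambda].\tag{4}$$

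Choose any taxon of $B_a$. By (4) it lies on a route $R(a,y)$, and one of its color coordinates is at least $g-\lambda$. Let $c(a)$ be such a color. Since $g-2\lambda>0$,

$$\text{color coordinate }c(a)\text{ is positive on all of }B_a.\tag{5}$$

Let $ab$ be an edge of $J$, and let $B$ be the bag at the median of $T_a,T_b,O$ in the decomposition tree. By (T2), $B$ meets the vertex path of $b$, on which the $a$-coordinate is zero. On the other hand, the $a$-coordinate is positive on all bags from $T_a$ up to and including $B_a$. Hence $B_a$ lies strictly between $T_a$ and $B$. By symmetry, the bags

$$T_a,\quad B_a,\quad B,\quad B_b,\quad T_b$$

occur in this order along a path of the decomposition tree.

Fix a color $i$, and consider the corresponding constraint path $P_1Q^{-1}P_2$. By (T2) it contains a taxon $x_b\in B_b$. Applying (T2) to the initial segment ending at $x_b$ gives a taxon $x_a\in B_a$ that occurs no later than $x_b$. By (4), $x_a$ lies on a route of $a$, and $x_b$ lies on a route of $b$.

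If $x_a$ belongs to $P_1$ or $Q^{-1}$, then its color coordinate $i$ is zero, and (5) gives $c(a)\ne i$. Otherwise $x_a$ belongs to $P_2$, and so does $x_b$. Then color coordinate $i$ of $x_b$ is zero, and $c(b)\ne i$. This holds for every $i$, so $c(a)\ne c(b)$. □

*Proof of Theorem 2.* By Theorem 5, an approximation ratio below $g/26$ suffices to decide whether $J$ is 3-colorable. We have $mg^2\le n\le Cmg^2$ for an absolute constant $C$. We also use the following consequence of [13]: under ETH there is $\delta_0>0$ such that 3-colorability of graphs with $m$ edges and no isolated vertex cannot be decided in time $O(2^{\delta_0m})$.

For (1) and (2), take $g=\lceil C'm^{\alpha/(1-2\alpha)}\rceil$. Then

$$n^\alpha\le C^\alpha m^\alpha g^{2\alpha}\le C^\alpha (C')^{-(1-2\alpha)}\,g,$$

which is less than $g/26$ for a large enough constant $C'$. The reduction takes time polynomial in $m$, which proves (1). Since $n^{1-2\alpha}=O(m)$, statement (2) follows as well.

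For (3), fix $\delta>0$ and take $g=2^{\lceil\delta m\rceil}$. Then $\log n\ge2\delta m$, so

$$\sqrt{n/\log n}\le g\sqrt{C/(2\delta)}.$$

A ratio of $o(\sqrt{n/\log n})$ is therefore less than $g/26$ for large $m$. A polynomial-time algorithm with this ratio would decide 3-colorability in time $2^{O(\delta m)}\mathrm{poly}(m)$, where the implied constant does not depend on $\delta$. For small $\delta$ this contradicts ETH. □

## 4. Nearly additive matrices and path metrics

The greedy rule grows a tree decomposition from one taxon, in the spirit of the heuristic in [7]. As before, we treat each component of $G$ separately. Let $N(C)$ be the set of vertices outside $C$ that have a $G$-neighbor in $C$.

**Algorithm 3** (Greedy Triangulation)

```
choose any taxon v; A := {v}; create the bag {v}
while some taxon lies outside A do
    let C be a component of G − A
    choose v in C whose largest matrix distance to N(C) is least
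    create the bag N(C) ∪ {v}, attached to a bag that contains N(C)
    A := A ∪ {v}
end while
complete every bag to a clique
```

Every component $C'$ of $C-v$ has $N(C')\subseteq N(C)\cup\{v\}$, so the bag required for attachment always exists. Each edge of $G$ is placed in a bag when its second end enters $A$. The bags containing a given vertex remain connected. The output is thus a triangulation. There are fewer than $n$ iterations, each using $O(n^2)$ operations.

*Proof of Theorem 3.* Assume inductively that all existing bags satisfy the claimed bound. Then $N(C)$ satisfies it too. It suffices to find some $v\in C$ whose distances to $N(C)$ satisfy the bound, since the greedy choice is at least as good.

(1) Regard $T$ as a continuous metric tree. Every edge $xy$ of $G_w$ has $D(x,y)<w+\epsilon$. Hence the union $X$ of the closed balls in $T$ of radius $(w+\epsilon)/2$ about the taxa of $C$ is connected.

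For $x,y\in N(C)$ we have $\hat D(x,y)<w+4\epsilon\le M$, and so $D(x,y)<w+5\epsilon$. The closed balls of radius $(w+5\epsilon)/2$ about the taxa of $N(C)$ therefore intersect pairwise. Each also meets $X$, because its center has a $G_w$-neighbor in $C$. By (T1), these balls and $X$ have a common point. Thus some $v\in C$ satisfies

$$D(v,x)\le\frac{w+\epsilon}{2}+\frac{w+5\epsilon}{2}=w+3\epsilon<M\qquad\text{for all }x\in N(C).$$

It follows that $\hat D(v,x)<w+4\epsilon$ for all $x\in N(C)$.

(2) Put $r=\beta$ for general edge lengths, and $r=\beta-1$ for unit edge lengths. For $x\in N(C)$, let $X_x$ be the set of vertices within distance $r$ of $x$. These sets are connected, and each touches $C$.

They also touch one another. Indeed, two vertices $x,y\in N(C)$ are at distance at most $2r$ in the general case, and at most $2r+1$ in the unit case. In either case, every vertex of a shortest path from $x$ to $y$ lies in $X_x\cup X_y$.

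By (T1), some bag of an optimal tree decomposition meets $C$ and every $X_x$. A vertex $v\in C$ in this bag satisfies $\hat D(v,x)\le\beta+r$ for all $x\in N(C)$, as required. □

In case (1), every entry of $\hat D$ within a clique of the output is below $M$, and so has error less than $\epsilon$. Atteson [1] proved that Neighbor Joining recovers a binary tree when all errors are less than half its shortest edge. Hence, if $T$ is binary and its edges have length at least $2\epsilon$, Neighbor Joining returns the correct subtree on every clique. This conclusion concerns the clique subproblems only. We make no claim here about the merging step.
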